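# The Heavy-Traffic Price of Quasi-Dynamic Traffic Light Control at a Single Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study traffic light control for one intersection of mutually conflicting roads. Time is discrete, arrivals are i.i.d. and light-tailed with known laws, minimum green and clearance times are fixed, and green times have no hard upper limit. A dynamic controller sees the queue lengths, whereas a quasi-dynamic controller sees only which side of a threshold each queue is on. We show that, for any fixed thresholds, a randomized quasi-dynamic controller with memory is asymptotically as good as the best dynamic one. At load $1-\delta$, the two optimal long-run average costs are of order $1/\delta$ and differ by $O(\delta^{-2/3}\log(1/\delta))$. This holds for weighted queue lengths and for every monotone Lipschitz cost of linear growth. The exponent is sharp for this class: with two Poisson roads, no clearance time and the longer queue as cost, any fixed number of detectors, wherever placed, loses at least order $\delta^{-2/3}$. In the same example, the usual hysteresis rule loses order $1/\delta$ however it is tuned.

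## 1. Introduction

The Traffic Light Control (TLC) problem is to share an intersection among competing flows so that queues stay short. Much of its theory assumes that queue lengths are known. The max-pressure controller of Varaiya (2013) compares them directly. Viewing the right of way as a server with setup times, Hofri and Ross (1987) studied two queues with equal costs. Reiman and Wein (1998) used a heavy-traffic approximation to treat unequal costs, obtaining switching levels that depend on the total workload.

A loop detector provides much less: it reports whether the queue has reached the place where the loop is installed. Geng and Cassandras (2013) called control from such information *quasi-dynamic*, and tuned the cycle lengths of a hysteresis rule by Infinitesimal Perturbation Analysis (IPA). Fleck and Cassandras (2014) tuned the thresholds, reported simulated gains of 38% to 51% over static control, and proposed optimizing thresholds and cycle lengths together. Chen and Cassandras (2024) applied the approach to networks. These works optimize within a parametric family. They leave open how much performance is lost by observing one bit per road instead of the queue lengths.

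Related questions have been answered in other settings. Threshold policies are asymptotically optimal for certain parallel-server systems with linear costs and no switching times [Bell and Williams (2001)]. Queue emptiness information suffices for throughput optimality on certain conflict graphs [Mohan et al. (2020)]. Xu and Zhong (2019) determined how noisy observations and memory affect capacity regions. Mendelson and Kuang (2022) and Luo and Zubeldia (2025) showed that infrequent queue length reports suffice for asymptotically optimal load balancing. A detector cannot be asked for such a report. To measure a queue, the controller must move the queue to the detector, and doing so causes congestion.

In this paper we compare the two information patterns directly, for a discrete-time intersection with i.i.d. arrivals and load $1-\delta$. Theorem 1 states that any dynamic controller with mean total queue $Q$ can be emulated from one fixed detector per road, at an extra cost of order $Q^{2/3}\log Q+\delta Q$. One emulator works for all monotone Lipschitz costs, and no structure is required of the controller being emulated. Consequently, for such costs of linear growth, the ratio of the optimal quasi-dynamic and dynamic costs tends to one as $\delta\to0$. Theorem 2 shows, for two Poisson roads with the longer queue as cost, that the exponent $2/3$ cannot be improved by moving the detectors or adding a fixed number of them. It also shows that, for this cost, no tuning of the hysteresis rule is asymptotically optimal.

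The emulator measures the queues about once every $\tau$ slots, at a cost of order $Q^2$ each time. It replays the reconstructed arrivals, $\tau$ slots late, into a simulated intersection run by the dynamic controller, and copies the simulated signal. The delay preserves the law of the arrivals exactly, so no continuity of the controller is needed. It also keeps the real and simulated arrival counts within about $\sqrt\tau$ of each other. Balancing $Q^2/\tau$ against $\sqrt\tau$ gives the exponent. Tracking a reference system is an established technique [Maglaras (2000), Shah et al. (2014)], and inferring past arrivals from busy-period data goes back to Larson (1990).

Section 2 defines the model. Section 3 constructs and analyzes the emulator. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Problem Formulation

The intersection has $N\ge2$ roads, of which at most one is GREEN. The content $x_n(t)\in\mathbb Z_+$ of queue $n$ is the number of GREEN slots needed to discharge it. The control $u(t)=n$ gives GREEN to road $n$, and $u(t)=0$ means all-RED. Starting from a given $x(0)$,

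$$x_n(t+1)=\big(x_n(t)-\mathbf 1[u(t)=n]\big)^++a_n(t).\tag{1}$$

*Assumption 1:* The arrivals $a_n(t)\in\mathbb Z_+$ are independent over $n$ and $t$, and identically distributed over $t$ with mean $\lambda_n$. For a constant $\kappa>0$, we have $\lambda_n\ge\kappa$, $\operatorname{Var}a_n(t)\ge\kappa$ and $Ee^{\kappa a_n(t)}\le1/\kappa$. The spare capacity $\delta=1-\sum_n\lambda_n$ is positive.

With Poisson arrivals and $N=2$, this is a slotted version of the system simulated by Fleck and Cassandras (2014).

Signal constraints are described by a set of *admissible* finite control words, closed under taking prefixes.

*Assumption 2:* There is a constant $\Theta$ such that, after any admissible word, one can append a *connecting word* of at most $\Theta$ slots and then continue admissibly in either of two ways:

(a) with GREEN for a prescribed road, held for any number of slots;

(b) with a prescribed string of consecutive controls taken from any admissible word.

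This covers minimum GREEN times, minimum all-RED clearance times depending on the pair of roads, and a compulsory phase order. For instance, with two roads, no all-RED and minimum GREEN $\theta$, one connects by holding the current road for $\theta$ slots and then the next road for $\theta$ slots. A controller may impose a maximum GREEN time on itself, but this is not a constraint of the model.

All controllers know $x(0)$ and the arrival laws, may use an independent random seed, and must produce admissible words. A *dynamic* controller observes the entire past of the system. Given integer thresholds $s_n\ge1$, a *quasi-dynamic* controller observes only its own past controls and the present and past detector outputs

$$b_n(t)=\mathbf 1[x_n(t)\ge s_n].$$

Let $\mathcal C$ be the class of nondecreasing functions $c$ on $\mathbb Z_+^N$ with $c(0)=0$ and $|c(x)-c(y)|\le\sum_n|x_n-y_n|$. It contains $\sum_nw_nx_n$ for weights $w_n\in[0,1]$, the longest queue $\max_nx_n$, and the overflow of a queue beyond a given length. The performance of a controller $\pi$ is

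$$J_c(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}E\,c(x(t)).\tag{3}$$

Write $W=\sum_nx_n$, and let $Q(\pi)$ be (3) for the cost $W$. The infima of $J_c$ over dynamic and quasi-dynamic controllers are $J_c^*$ and $J_c^*(\mathbf s)$, respectively. The letter $C$ denotes constants that depend only on $N$, $\kappa$, $\Theta$ and $\max_ns_n$, and may change from line to line.

We will use three elementary facts. First, let $A_n[t,t')$ count the arrivals to road $n$ in $[t,t')$, and put $A=\sum_nA_n$. Call a slot *wasted* if nothing departs, and let $U[t,t')$ count wasted slots. Then

$$W(t')=W(t)+A[t,t')-(t'-t)+U[t,t').\tag{2}$$

Second, if $S_n$ counts the GREEN slots of road $n$, then its unused GREEN time before $t$ is

$$I_n(t)=\max_{j<t}\big(S_n[0,j+1)-A_n[0,j)-x_n(0)\big)^+.$$

This remains true for real-valued arrivals. Hence, if two copies $x_n,x_n'$ of a queue have the same controls and their cumulative arrivals never differ by more than $\eta$, then

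$$x_n(t)-x_n'(t)\le(x_n(0)-x_n'(0))^++2\eta,\qquad x_n(0)\ge x_n'(0)+\eta\ \Rightarrow\ I_n(t)\le I_n'(t).\tag{4}$$

Third, put $a=\sum_na_n$ and define $W^0(t+1)=(W^0(t)-1)^++a(t)$, with $W^0(0)=0$. Every controller has $W\ge W^0$. The law of $W^0(t)$ increases stochastically to its stationary law, whose mean is

$$m^0=\frac{\operatorname{Var}a(0)}{2\delta}+\frac{1-\delta}2\ge\frac\kappa\delta.\tag{5}$$

## 3. Emulation of a Dynamic Controller

Define the increasing concave function

$$\psi(y)=(y+5)^{2/3}\log(y+5)+\delta y,\qquad y\ge0.$$

*Theorem 1:* Let Assumptions 1 and 2 hold, and fix any thresholds $\mathbf s$. For every dynamic controller $\pi$ with $Q=Q(\pi)<\infty$ there is a quasi-dynamic controller $\pi'$ such that

$$J_c(\pi')\le J_c(\pi)+C\psi(Q)\qquad\text{for all }c\in\mathcal C.\tag{6}$$

*Corollary 1:* Under the same assumptions, let $c\in\mathcal C$ satisfy $c(x)\ge\gamma\sum_nx_n$ for some $\gamma>0$. Then $\gamma\kappa/\delta\le J_c^*\le C/\delta$ and

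$$0\le J_c^*(\mathbf s)-J_c^*\le C_\gamma\,\delta^{-2/3}\log(2/\delta),$$

where $C_\gamma$ also depends on $\gamma$. In particular, $J_c^*(\mathbf s)/J_c^*\to1$ as $\delta\to0$.

### 3.1 Detector Events and Surveys

Say that road $n$ has a *fix* at time $t$ if $b_n(t-1)=1$ and $b_n(t)=0$. A queue falls by at most one unit per slot, so a fix implies $x_n(t)=s_n-1$. Time $0$, when the content is also known, counts as a fix. Let $\ell_n(t)$ be the last fix of road $n$ at or before $t$.

Call a controller *retrospective* if, in addition to the quasi-dynamic information, it may use at time $t$ all arrivals $a_n(j)$ with $j<\ell_n(t)$. The next lemma shows that this additional information has no value. Replacing a policy by its conditional action probabilities is a classical device [Derman and Strauch (1966)].

*Lemma 1:* For every retrospective controller there is a quasi-dynamic controller under which $x(t)$ has the same law for each $t$.

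**Proof**: Let $H_t$ consist of the detector outputs up to $t$ and the controls before $t$. Fix a value $h$ of positive probability. It determines each $\ell_n=\ell_n(t)$. Call $a_n(j)$ *old* if $j<\ell_n$ and *new* if $\ell_n\le j<t$. The event $\{H_t=h\}$ is the intersection of two events:

1. Under the controls in $h$, the old arrivals produce the outputs in $h$ up to $\ell_n$ on each road. Moreover, the controller, given its seed, the old arrivals and the outputs in $h$, selects the controls in $h$.
2. Under the controls in $h$, each queue, started from its known content at $\ell_n$ and fed the new arrivals, produces the remaining outputs in $h$.

The first event involves only the seed and the old arrivals. The second involves only the new arrivals and does not depend on the controller. Now $u(t)$ is a function of $h$, the seed and the old arrivals, while $x(t)$ is a function of $h$ and the new arrivals. Given $H_t=h$, they are therefore independent, and the conditional law of $x(t)$ is the same for every retrospective controller.

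Let the quasi-dynamic controller draw $u(t)$ from the conditional law $P(u(t)\in\cdot\mid H_t)$ of the given controller. It is itself retrospective. If $H_t$ has the same law under both controllers, then so does $(H_t,x(t),u(t))$, and hence so does $H_{t+1}$. Induction on $t$ completes the proof. $\blacksquare$

It thus suffices to construct a retrospective controller. Fixes are produced by a *survey*, which treats the roads $n=1,\dots,N$ in turn as follows.

**Rule 1.** Connect to a road other than $n$ and hold it until $b_n=1$.

**Rule 2.** Connect to road $n$ and hold it until a fix of road $n$ has occurred since Rule 1 ended.

Either hold may have length zero. When a survey ends, a retrospective controller knows all arrivals that preceded its start. A survey started at content $v$ lasts at least $\max(1,v-\sum_ns_n)$ slots. The holds in Rule 2 waste nothing, and a hold in Rule 1 ends once $s_n$ units have arrived on road $n$, if not sooner. The waste of a survey therefore has second moment at most $C$.

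To bound its length, take any stopping time as the origin, put $v=W(0)$, and define

$$Z=\sup_{t\ge0}\Big\{\sum_n\big|A_n[0,t)-\lambda_nt\big|-\kappa t/2\Big\}.$$

By Chernoff's bound, $Z$ has an exponential tail with uniform constants. A nonempty hold $[t,t')$ in Rule 1 has $A_n[t,t'-1)<s_n$. A hold in Rule 2 has $t'-t\le v+A_n[0,t')$. Since $\kappa\le\lambda_n\le1-\kappa$, either condition gives $t'\le C(t+v+Z+1)$. Therefore

$$\text{a survey begun at time }t\text{ ends by }C(t+v+Z+1),\qquad W(t)\le v+2t+Z.\tag{7}$$

*Lemma 2:* Run surveys one after another, starting at content $v$.

$(i)$ This quasi-dynamic controller has mean total queue at most $C/\delta$.

$(ii)$ Let $C_0$ be a sufficiently large constant, let $\delta$ be sufficiently small, and let $q\ge q_0:=C_0/\delta$. The first time $\sigma$ at which a survey starts with $W\le q$ is finite w.p. 1. If $v>q$, then

$$E\sum_{t<\sigma}W(t)\le C\,v\,\big(v-q+\psi(q)\big)/\delta.\tag{8}$$

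**Proof**: Consider one survey of length $m$, started at content $v$. Let $\iota(t)$ indicate that slot $t$ is wasted. The conditional mean of $W(t+1)^2-W(t)^2$ is at most $-2\delta W(t)+2W(t)\iota(t)+C$. By (7), both $m$ and $\max_{t\le m}W(t)$ have $L^2$ norm at most $C(v+1)$. Summing over the survey and applying Cauchy–Schwarz to the waste term gives

$$EW(m)^2-v^2\le-2\delta E\sum_{t<m}W(t)+C(v+1).\tag{9}$$

For $(i)$, note that $v+1\le Cm$, and sum (9) over the surveys that start before $T$. By (7), the expected end of the last one is at most $C(T+W(0)+1)$. Dividing by $T$ proves the claim.

For $(ii)$, let $v>q$. Then $m\ge v/2$, so $\sum_{t<m}W(t)\ge v^2/4$. Since $\delta v\ge C_0$, the right side of (9) is at most $-\delta E\sum_{t<m}W(t)$ when $C_0$ is large.

Outside an event of probability $v^{-2}$, we have $Z\le v$, hence $m\le C'v$ for a constant $C'$, and $|A[0,t)-(1-\delta)t|\le v^{2/3}$ for all $t\le C'v$. In that case (2) gives

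$$W(m)\ge v-C'\delta v-v^{2/3}\ge y:=q-C'\delta q-q^{2/3}>0.$$

Thus $F(v)=(v^2-y^2)^+$ satisfies

$$EF(W(m))-F(v)\le1-\delta E\sum_{t<m}W(t)\le-\frac\delta2E\sum_{t<m}W(t).$$

Summing over the surveys before $\sigma$ bounds the left side of (8) by $2F(v)/\delta\le4v(v-y)/\delta$, and $q-y\le C\psi(q)$. Each of these surveys contributes at least $q^2/4$ to the sum, so there are finitely many. $\blacksquare$

If $\delta$ exceeds a fixed $\delta_0>0$, Lemma 2$(i)$ already proves (6), because $c\le W$ and $\psi\ge1$. From now on, $C_0$ is a large constant and $\delta\le\delta_0$, where $\delta_0$ is chosen after all other constants of the construction. In particular, $q\ge q_0$ implies that $q$ is large, $1/\delta\le q$, and $\psi(q)/q$ is as small as we wish.

### 3.2 The Virtual Intersection

We first replace $\pi$ by a stationary version. View its trajectory $(x,u,a)$ from a uniformly random time in $[0,T)$. These laws are tight because $Q<\infty$. Let $(\tilde x,\tilde u,\tilde a)$ be a weak limit along a subsequence as $T\to\infty$.

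This process is stationary and obeys (1). Every finite string of its consecutive controls occurs in an admissible word. The vector $\tilde a(t)$ has the arrival law and is independent of $\tilde x(0)$, the earlier arrivals and the controls up to $t$. By Fatou's lemma,

$$E\tilde W(t)\le Q,\qquad E\,c(\tilde x(t))\le J_c(\pi)\quad\text{for all }c\in\mathcal C.\tag{10}$$

We call this process the *virtual intersection*. It can be simulated from any i.i.d. supply of arrivals, by using the seed to draw $\tilde x(0)$ and to draw each $\tilde u(t)$ from its conditional law given the past.

Divide virtual time into *episodes*. Let $t_1$ be the first time with $\tilde W\ge q_0$. Put $q_i=\tilde W(t_i)$, and let $t_{i+1}$ be the first $t>t_i$ such that

$$\tilde W(t)>2q_i,\qquad\text{or}\qquad t\ge t_i+\frac{q_i}{8\delta}\ \text{ and }\ \tilde W(t)\ge q_0.\tag{11}$$

By the Berry–Esseen theorem, the arrivals in $\lceil\delta^{-2}\rceil$ slots exceed $\lceil\delta^{-2}\rceil+q_0$ with probability bounded away from zero. This forces $\tilde W\ge q_0$ at the end of those slots, whatever the controls. Hence $t_1$ has finite moments of all orders. Also, given the past, the length $\nu$ of an episode that starts at level $q$ satisfies

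$$E\nu\le Cq/\delta,\qquad E\nu^4\le Cq^8,\qquad P(\nu>L)\le q^{-10},\tag{12}$$

where $L=\lceil C(q/\delta)\log q\rceil$.

We now describe the real controller during the episode with $q=q_i$. Both intersections use local clocks, set to zero when their episodes begin. The real episode begins with $W(0)\le q$. Put

$$\tau=\lceil q^{4/3}\log q\rceil,\qquad\eta=C_1\psi(q),$$

with the constant $C_1\ge1$ chosen in Section 3.3. Draw fresh independent arrival vectors $a(-\tau),\dots,a(-1)$ from the seed, and feed the virtual intersection with

$$\tilde a_n(j)=a_n(j-\tau),\qquad0\le j<\nu.\tag{13}$$

The real episode consists of rounds $k=0,1,\dots$. Round $k$ starts at local time $\sigma_k$, with $\sigma_0=0$, and has three steps.

**(1) Survey.** Run a survey. It reveals $x(\sigma_k)$ and, by (13), the virtual trajectory up to time $\min(\nu,\sigma_k+\tau)$. If $\nu\le\sigma_k$, put $K=k$ and declare that the episode ended at $\sigma_K$. Otherwise continue.

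**(2) Steering.** Let $\hat x$ be the result of running (1) from $x(\sigma_k)$ through the survey, with the actual controls and with the arrivals replaced by their means. Define

$$\mu=\frac1N\sum_n\big(\hat x_n-\tilde x_n(\sigma_k)\big),\qquad y_n=\tilde x_n(\sigma_k)+\mu^++4\eta,\qquad d=\hat x-y.$$

While $\max_nd_n>\eta$, choose $n$ with the largest $d_n$, connect to road $n$, and hold it for $g=\lfloor d_n\rfloor$ slots. Then replace $d$ by $d+g(\lambda-e_n)$, where $e_n$ is the $n$th unit vector.

**(3) Copying.** Connect to the word $\tilde u(j)$, $\sigma_k\le j<\min(\nu,\sigma_k+\tau)$, and play it. We call these slots the *block*. Its end is $\sigma_{k+1}$.

The part of round $k$ before its block is the *maneuver*, and its length is $m_k$. At most $m_k$ virtual slots lie between the end of the copied word and $\min(\nu,\sigma_{k+1})$. They are simulated but not copied.

Steering terminates quickly. We have $\sum_nd_n\le0$ initially, and each iteration lowers this sum by $\delta g$. Put $P=\sum_nd_n^+$. In each iteration $g\ge P/(2N)$, and some road $l\ne n$ has $d_l\le-P/N$. The positive part of $d_n$ falls by $(1-\lambda_n)g$. That of any other $d_j$ rises by at most $\lambda_jg$, and for $j=l$ the rise is smaller by at least $\min(\lambda_lg,P/N)$. Hence $P$ is multiplied by at most $1-\kappa/(2N)$. Steering therefore takes at most $C\log(2+P_0)$ iterations and $C(1+P_0)$ slots, where the initial value $P_0$ is at most $W(\sigma_k)$ plus the length of the survey.

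After the episode comes a *repair*. Beginning with the survey at $\sigma_K$, run surveys until one of them starts with $W\le q_{i+1}$. That survey is Step (1) of round $0$ of the next episode, and the repair consists of the surveys before it.

To initialize, simulate the virtual intersection up to $t_1$ with arrivals from the seed. Play any fixed admissible sequence for $t_1$ real slots, and then run a repair with target $q_1$.

Each decision above uses only detector outputs, the seed, and arrivals preceding the start of a completed survey. The controller is therefore retrospective. Episodes and repairs are finite w.p. 1 by (7), (12) and Lemma 2.

*Lemma 3:* The simulated process has the law of the stationary virtual intersection.

**Proof**: The real start of episode $i$ is a stopping time for the full history, although the controller recognizes it one survey later. Let $\mathcal F_i$ be the history at that time. Include in it the randomization of the virtual controller, but not the fresh arrival vectors of episodes $i,i+1,\dots$.

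All virtual arrivals of earlier episodes are $\mathcal F_i$-measurable, because $\sigma_K\ge\nu$ in each episode. The sequence $a(-\tau),a(-\tau+1),\dots$ of episode $i$ is i.i.d. and independent of $\mathcal F_i$.

Condition on the randomization of the virtual controller, and prescribe values for the first $j$ virtual arrival vectors. By (11), these values determine the episode boundaries up to $j$. Conditioning successively on the $\mathcal F_i$ shows that the prescribed values have their product probability. The virtual arrivals are thus i.i.d. and independent of that randomization. $\blacksquare$

### 3.3 Tracking Error

Define the *excess* $\Gamma_i$ as a sum over the real slots of episode $i$ and the repair that follows it. A block slot contributes $\sum_n(x_n-\tilde x_n)^+$, where $\tilde x$ is evaluated at the virtual slot being copied. Every other slot contributes $W$.

*Lemma 4:* $E[\Gamma_i\mid\mathcal F_i]\le C\,q_i\psi(q_i)/\delta$.

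**Proof**: We condition on $\mathcal F_i$ and use the local notation. Let $\mathcal G$ be the event that $\nu\le L$ and that, on every road and within $[-\tau,L+2\tau]$:

- every interval $I$ of length at most $\tau$ has $\big|A_n(I)-\lambda_n|I|\big|\le\eta$;
- every interval of length $\lceil C_1\log q\rceil$ contains at least $s_n$ arrivals.

There are polynomially many such intervals in $q$, and $\eta^2/\tau\ge\frac12C_1^2\log q$. Bernstein's inequality and (12) give $P(\mathcal G^c)\le2q^{-10}$ when $C_1$ is large. Parts 1–4 below assume $\mathcal G$. Define the surplus

$$D_k=W(\sigma_k)-\tilde W(\min(\sigma_k,\nu)),\qquad0\le k\le K.$$

1. *One maneuver.* Suppose that $k<K$ and $W(\sigma_k)\le3q$. The holds in Rule 1 last at most $C\log q$ slots. With time measured from $\sigma_k$, a hold in Rule 2 covering $[t,t')$, $t'\le\tau$, satisfies $t'-t\le3q+(1-\kappa)t'+\eta$. The survey therefore lasts at most $Cq$ slots. By the steering bound, $m_k\le Cq\le\tau$, and the connecting words occupy at most $C\log q<\eta$ slots.

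   By (4), $\hat x_n$ is within $2\eta$ of the real content at the end of the survey. During a steering hold on road $n$, the planned content $y_n+d_n$, updated slot by slot, is at least $y_n\ge4\eta$. The real content falls short of it by less than $4\eta$: at most $2\eta$ from the initial error, $\eta$ from arrivals, and less than $\eta$ from connecting words. Steering holds therefore waste nothing, and the whole maneuver wastes at most $C\log q$ slots.

   By (2) and $\delta q\le\eta$, the total $W$ stays within $C\eta$ of $W(\sigma_k)$ during the maneuver. Hence $|N\mu-D_k|\le C\eta$. At the start of the block each real content exceeds its planned value by at most $4\eta$, so

$$x_n-\tilde x_n(\sigma_k)\le D_k^+/N+C\eta\qquad\text{for all }n.\tag{14}$$

   The left sides sum to at least $D_k-C\eta$. Consequently there is a constant $C_2$ such that $D_k\ge C_2\eta$ implies $x_n\ge\tilde x_n(\sigma_k)+2\eta$ for all $n$ at that time.

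2. *One block.* The two intersections use the same controls, and their cumulative arrivals on each road differ by at most $2\eta$. By (4) and (14), throughout the block and at its end,

$$\sum_n(x_n-\tilde x_n)^+\le D_k^++C\eta.\tag{15}$$

   If $D_k\ge C_2\eta$, the second part of (4) shows that the real block wastes no more slots than the virtual one. Over the uncopied virtual slots that follow, (2) shows that $\tilde W$ falls by at most $\delta m_k+N\eta\le C\eta$. In all cases, therefore,

$$D_{k+1}\le D_k^++C\eta.\tag{16}$$

3. *The surplus stays small.* By (13), the difference of cumulative arrivals telescopes:

$$\Delta(t):=A[0,t)-\tilde A[0,t)=A[t-\tau,t)-A[-\tau,0),\qquad|\Delta(t)|\le2N\eta.$$

   For $k<K$ put $V_k=D_k-\Delta(\sigma_k)$. By (2), $V_k=D_0+U[0,\sigma_k)-\tilde U[0,\sigma_k)$, and $V_0=D_0\le0$.

   Suppose that $W(\sigma_k)\le3q$ and $k+1<K$. If $D_k\ge C_2\eta$, parts 1 and 2 give $V_{k+1}\le V_k+C\log q$. Otherwise (16) gives $V_{k+1}\le C\eta$. Every block but the last has length $\tau$, so $K\le1+\nu/\tau\le Cq^{2/3}$. Thus, provided all earlier rounds began with $W\le3q$,

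$$D_k\le C\eta+Cq^{2/3}\log q\le C\eta.$$

   This is at most $q$ when $\delta_0$ is small, and $\tilde W(\sigma_k)\le2q$ by (11). So $W(\sigma_k)\le3q$, and by induction $D_k\le C\eta$ for all $k<K$. By (16), the same holds for $k=K$.

4. *The excess on $\mathcal G$.* By (15), the blocks contribute at most $C\eta\nu$. The maneuvers contribute at most

$$Cq^2(1+\nu/\tau)\le C\psi(q)(q/\delta+\nu).$$

   In computing $E\Gamma_i$, we may replace the cost of the repair by its conditional expectation at $\sigma_K$, which is bounded by (8). On $\mathcal G$ we have $q_{i+1}\le2q+1+N\eta\le3q$ and $W(\sigma_K)\le q_{i+1}+C\eta$, so this bound is at most $Cq\psi(q)/\delta$. By (12), the three contributions together have expectation at most $Cq\psi(q)/\delta$.

5. *The excess on $\mathcal G^c$.* On every sample path $\sigma_{K-1}<\nu$. By (7) and the steering bound, both $\sigma_K$ and $\max_{t\le\sigma_K}W(t)$ are at most $C(\nu+q+Z)$. The excess, with the repair again replaced by the bound (8), is then at most $C(\nu+q+Z)^2/\delta$. By (12), this has $L^2$ norm at most $Cq^5$. Cauchy–Schwarz bounds its expectation on $\mathcal G^c$ by $C$. $\blacksquare$

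### 3.4 Cost Bounds

**Proof of Theorem 1**: Real episode $i$ starts no earlier than $t_i$, because $\sigma_K\ge\nu$ in every episode. Distinct block slots copy distinct virtual slots, and no copied slot has a larger global index than the real slot that copies it. Every $c\in\mathcal C$ satisfies $0\le c(x)\le\sum_nx_n$ and $c(x)\le c(\tilde x)+\sum_n(x_n-\tilde x_n)^+$. Hence

$$\sum_{t<T}c(x(t))\le\sum_{t<T}c(\tilde x(t))+\Gamma_0+\sum_{i:\,t_i<T}\Gamma_i.\tag{17}$$

Here $\Gamma_0$ is the sum of $W$ over the initialization, which has finite mean by Lemma 2.

The event $B_T=\{\tilde W(0)+\tilde A[0,T)>3T\}$ has probability $o(1/T)$, since $\tilde W(0)$ is integrable. The left side of (17) is at most $T(W(0)+A[0,T))$, so its expectation on $B_T$ is $o(T)$. Outside $B_T$, the last sum in (17) runs over $\mathcal I=\{i:t_i<T,\ q_i\le3T\}$. Membership of $i$ in $\mathcal I$ is $\mathcal F_i$-measurable. By (10) and Lemmas 1, 3 and 4, it remains to prove that

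$$E\sum_{i\in\mathcal I}q_i\psi(q_i)/\delta\le CT\psi(Q)+o(T).\tag{18}$$

Consider the window $\mathcal T_i=[t_i,t_i+q_i/(8\delta))$. For $t\in\mathcal T_i$, (2) gives $\tilde W(t)\ge q_i+\tilde A[t_i,t)-(t-t_i)$. Given the virtual past at $t_i$, the right side has mean at least $7q_i/8$ and variance at most $\operatorname{Var}(a(0))\,q_i^2/(8C_0)$. For large $C_0$, Chebyshev's inequality shows that $\tilde W(t)\ge q_i/2$ with conditional probability at least $1/2$. The left side of (18) is therefore at most

$$16\,E\sum_{t\ge0}\ \sum_{i\in\mathcal I}\psi(q_i)\,\mathbf 1\big[t\in\mathcal T_i,\ q_i\le2\tilde W(t)\big].\tag{19}$$

Suppose that $i<j$ and that $\mathcal T_i$ meets $\mathcal T_j$, so that $t_j\in\mathcal T_i$. By induction, each of the episodes $i,\dots,j-1$ starts at a level of at least $q_i$ and lasts less than $q_i/(8\delta)$. It must then end by the first condition in (11), and so $q_j>2q_i$. The levels in the inner sum of (19) thus increase geometrically. Since $\psi(2q)\ge\frac32\psi(q)$ for large $q$, that sum is at most $C\psi(\tilde W(t))$.

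By Jensen's inequality and (10), the times $t<T$ contribute at most $CT\psi(Q)$. A time $t=T+j$ contributes only if $j\le3T/(8\delta)$ and $\tilde W(t)\ge4\delta j$. By stationarity, these times contribute at most

$$C\sum_{j\le3T/(8\delta)}E\big[\psi(\tilde W(0))\,\mathbf 1[\tilde W(0)\ge4\delta j]\big].$$

This is $o(T)$ because the summand tends to zero, which proves (18). $\blacksquare$

**Proof of Corollary 1**: The bounds on $J_c^*$ follow from (5) and Lemma 2$(i)$. A dynamic controller with $J_c(\pi)\le J_c^*+1$ has $Q(\pi)\le C/(\gamma\delta)$. Apply Theorem 1 to it. $\blacksquare$

## 4. Lower Bounds

We now take two roads with Poisson arrivals of rates $\lambda_1,\lambda_2\ge\kappa$, controls $u\in\{1,2\}$, and a fixed minimum GREEN time $\theta\ge1$. The cost is $c(x)=\max(x_1,x_2)$, to which Corollary 1 applies. We allow $k$ detectors on each road, at thresholds that may depend on the arrival rates.

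Call a controller *plan-switching* if, whenever its detector outputs stay constant, it alternates the two GREEN phases from the next switch onward with lengths determined by those outputs. Fixed-time control is of this type. So is the hysteresis rule of Geng and Cassandras (2013) and Fleck and Cassandras (2014), for every choice of thresholds and of minimum and maximum cycle lengths.

*Theorem 2:* In this setting, for each $k$ there is $\beta>0$, depending only on $k$, $\kappa$ and $\theta$, such that the following hold for all sufficiently small $\delta$, uniformly in the thresholds.

$(i)$ Every controller that observes only the detectors has $J_c\ge J_c^*+\beta\delta^{-2/3}$.

$(ii)$ Every plan-switching controller has $J_c\ge J_c^*+\beta/\delta$.

$(iii)$ Every controller that uses no detectors has $J_c\ge J_c^*+\beta/\delta$.

**Proof**: Constants in this proof depend only on $k$, $\kappa$ and $\theta$. Put $Y=x_1-x_2$ and

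$$R=c(x)-\frac{W^0}2=\frac{W-W^0+|Y|}2.$$

Then $|Y|\le2R$ and $|x_n-W^0/2|\le R$. Moreover $J_c=m^0/2+\bar R$, where $\bar R$ is the upper limit of the time average of $ER(t)$.

1. *A dynamic controller has $\bar R\le C$.* Every $\theta$ slots, select the longer queue and serve it for $\theta$ slots. Waste occurs only in periods that start with $W<2\theta$. Applying (2) from the start of the last period with waste gives $W\le W^0+3\theta$. This holds from the first wasted slot onward. Before that slot, whose time has finite mean, $W\le W^0+W(0)$.

   If $|Y|\ge\theta$ at the start of a period, the mean change of $Y$ over the period points toward zero and has size at least $2\kappa\theta$. The changes have bounded second moments. Hence the conditional mean change of $Y^2$ is always at most $C-4\kappa\theta|Y|$, and the time average of $E|Y|$ is bounded. Thus $J_c^*\le m^0/2+C$, and it suffices to bound $\bar R$ from below in each case.

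2. *The law of $W^0$ is spread out.* In steady state, $W^0$ has the law of $\Lambda+a$, where $\Lambda$ is the maximum of a random walk with steps distributed as $a-1$, and $a$ is independent of $\Lambda$. The strong Markov property at the first visit to $j$ gives $P(\Lambda=j)\le P(\Lambda=0)$. Also $\delta=P(W^0=0)=P(\Lambda=0)P(a=0)$, and $P(a=0)\ge1/e$. Every atom of the stationary law is therefore at most $e\delta$.

3. *Windows without information.* Let $\varepsilon>0$ be a small constant, put $h=\varepsilon/\delta$, and let $\tau\le\varepsilon h^2$ be a large integer. Call the thresholds, together with the number $1$, the *levels*. For a time $t$, let $B_1$ be the event that $W^0(t)/2$ is within $2h$ of a level, or that $|A_n[t,t+j)-\lambda_nj|>h/100$ for some $n$ and some $j\le\tau$. By part 2 and Kolmogorov's inequality, $P(B_1)\le1/4$ for small $\varepsilon$ and $\delta$ and all large $t$.

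   Outside $B_1$, the process $W^0$ stays positive and within $h/10$ of $W^0(t)$ on $[t,t+\tau]$. Whenever $R<h$ in this window, each queue then lies on the same side of every level as $W^0(t)/2$, and in particular is nonempty.

   Let $u^\circ$ be the control sequence that would be chosen from time $t$ onward if the detector outputs never changed. It is determined by the seed and the history up to $t$. Define

$$f(j)=\sum_{i<j}\big(\lambda_1-\lambda_2-\mathbf 1[u^\circ(t+i)=1]+\mathbf 1[u^\circ(t+i)=2]\big),$$

   and let $M(j)$ be $A_1[t,t+j)-A_2[t,t+j)$ minus its mean. Outside $B_1$, if $j\le\tau$ and $R<h$ on $[t,t+j)$, then $W-W^0$ is constant on $[t,t+j]$ and

$$Y(t+j)=Y(t)+f(j)+M(j),\qquad|M(j)|\le h/50.\tag{20}$$

   Let $B_2=\{|Y(t)+f(\tau)+M(\tau)|\le\varepsilon\sqrt\tau\}$. The Poisson variable $A_1[t,t+\tau)$ has atoms at most $C/\sqrt\tau$ and is independent of the other terms. Hence $P(B_2)\le1/4$ for small $\varepsilon$.

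4. *Proof of $(i)$.* Take $\tau=\lfloor\delta^{-4/3}\rfloor$. Outside $B_1\cup B_2$, either $R$ reaches $h$ in $[t,t+\tau)$, or $R(t+\tau)>\varepsilon\sqrt\tau/2$ by (20). Let $p_t$ be the probability that $R$ reaches $h$ in $[t,t+\tau)$.

   If it first does so at time $j$, then $R(j+i)\ge h-i-A[j,j+i)/2$. By Markov's inequality, with conditional probability at least $1/2$ we have $R(j+i)\ge h/2$ for all $i\le h/8$. Thus $E\sum_{j=t}^{t+2\tau}R(j)\ge p_th^2/32$. Averaging over $t$ gives

$$\frac{32(2\tau+1)}{h^2}\,\bar R+\frac2{\varepsilon\sqrt\tau}\,\bar R\ge\frac12.$$

   Both coefficients are $O(\delta^{2/3})$, which proves $(i)$.

5. *Proof of $(ii)$.* Take $\tau=\lfloor\varepsilon h^2\rfloor$, and let $\ell$ be the first $j$ with $|f(j)|\ge h/2$. We claim that, if $\ell$ is finite, then $|f|\ge h/8$ on at least a fixed positive fraction of $[0,\ell]$.

   The increments of $f$ have absolute value in $[2\kappa,2]$ and constant sign within each GREEN phase. Each phase therefore occupies at most $h/\kappa$ slots of $[0,\ell]$. If $\ell\le10h/\kappa$, the last $h/16$ slots prove the claim.

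   Otherwise, $u^\circ$ is periodic after its first switch, with period $p\le2h/\kappa$. Then $f(\ell-ip)$ is affine in $i$ for $0\le i\le i_0:=\lfloor(\ell-h/\kappa)/p\rfloor$, and $i_0p\ge\ell/2$. Its total change over this range is at most $h+2$, so $|f(\ell-ip)|\ge h/4$ for $i\le i_0/8$. On the $h/16$ slots ending at each of these times, $|f|\ge h/8$. Together these are at least $(i_0/8)\min(p,h/16)\ge\kappa\ell/512$ slots, which proves the claim.

   Now work outside $B_1\cup B_2$, and suppose that $R(t)\le h/100$. By (20) and induction on $j$,

$$R(t+j)\le R(t)+|f(j)+M(j)|/2<h\qquad\text{for }j\le\min(\ell,\tau).$$

   If $\ell>\tau$, it follows that $R(t+\tau)>\varepsilon\sqrt\tau/2$. If $\ell\le\tau$, the claim and (20) show that the average of $R$ over $[t,t+\ell]$ is at least $h/C$.

   So, with probability at least $1/2$, one of three events occurs: $R(t)>h/100$; or $R(t+\tau)>\varepsilon\sqrt\tau/2$; or $t$ starts an interval of at most $\tau+1$ slots on which $R$ averages at least $h/C$. Choosing such intervals greedily from left to right shows that at most $(C/h)\sum_{j<T+\tau}R(j)$ times $t<T$ are of the third kind. Markov's inequality handles the first two. Since $h$ and $\sqrt\tau$ are both of order $1/\delta$, averaging over $t$ gives $C\delta\bar R\ge1/2$.

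6. *Proof of $(iii)$.* Given the seed, the controls are deterministic, so $x_1(t)$ and $x_2(t)$ are independent. Let $\zeta$ be the conditional mean of $x_2(t)$ given the seed. Jensen's inequality gives $E|x_1(t)-\zeta|\le E|Y(t)|\le2ER(t)$. Therefore $E|W^0(t)/2-\zeta|\le3ER(t)$. Since $W^0$ is independent of the seed, part 2 shows that the left side is at least $1/(C\delta)$ for large $t$. $\blacksquare$

Table 1 collects the results for this example. The upper bounds of order $1/\delta$ are attained by an open-loop schedule that spreads GREEN evenly, giving road $n$ a share $\lambda_n+\delta/2$; they are not needed for the theorems, so the table lists only the bounds proved above.

**Table 1.** Excess over the dynamic optimum, which is of order $1/\delta$, for the longer-queue cost. Constants are omitted.

| Controller class | Lower bound | Upper bound |
|---|---|---|
| No detectors | $\delta^{-1}$ | – |
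| Hysteresis rule, any parameters | $\delta^{-1}$ | – |
| One fixed detector per road, with memory | $\delta^{-2/3}$ | $\delta^{-2/3}\log(1/\delta)$ |
| $k$ optimally placed detectors per road, with memory | $\delta^{-2/3}$ | $\delta^{-2/3}\log(1/\delta)$ |

## 5. Conclusion

For a single intersection with i.i.d. light-tailed arrivals and fixed switching constraints, exact queue lengths have no first-order value in heavy traffic beyond that of one threshold detector per road. Over monotone Lipschitz costs of linear growth, the worst-case loss is $\delta^{-2/3}$ up to a logarithmic factor, against an optimal cost of order $1/\delta$. For the longer-queue cost, tuning the thresholds and cycle lengths of the hysteresis rule cannot close the first-order gap. Occasionally driving each queue across its detector, and remembering the result, does close it.

Several questions remain. We do not claim that the exponent is sharp for weighted sums of queue lengths, where the loss may be smaller. The emulator needs the arrival laws and is not a low-dimensional rule, so it would be useful to find a parametric family that includes surveys and can be tuned by IPA. Finally, the proof relies on the single workload identity (2) and on independent arrivals. Networks, phases that serve several lanes at once, and correlated traffic require further arguments.
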